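\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}

\title{The Exact Diameter--Drift Trade-off in Adaptive Control of\\
Fully Actuated Linear Systems with Unknown Time-Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartos, K\"ohler, D\"orfler, and Zeilinger showed that a least mean square (LMS) estimator combined with the certainty-equivalent linear quadratic regulator stabilizes linear systems with unknown time-varying parameters, provided that the parameter set has a small enough diameter $d$. We determine how far such a guarantee can be extended by any deterministic causal controller. We consider the worst case over fully actuated plants of all dimensions whose state matrix is an affine, $1$-Lipschitz function of a Euclidean parameter. If the parameter moves by at most $\delta\le d$ per step, then all these plants can be stabilized if and only if $\delta^2(2d^2-\delta^2)\le4$. Inside this region, a normalized LMS estimator with an explicit leakage factor suffices. Outside it, there is a plant on which every controller can be made to diverge exponentially without disturbances. If only the total path length $V>0$ of the parameter is bounded, the optimal worst-case $\ell^2$-gain is $\exp\big((1+o(1))(d^2+\sqrt2\,dV)/(4e)\big)$ as $d\to\infty$, uniformly in $V$.
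\end{abstract}

\noindent\textbf{Keywords:} adaptive control, fundamental limits, linear time-varying systems, least mean square estimation, certainty equivalence, $\ell^2$-gain

\section{Introduction}

Feedback can cope with an unknown time-varying parameter for two different reasons. If the parameter stays in a small set, a fixed robust controller works however fast the parameter moves. If the parameter moves slowly, an adaptive controller works even when the set is large. Both facts are usually stated with an unspecified ``small enough''. This leaves open how size and speed can be exchanged, and whether an elaborate controller tolerates more than a simple one.

The recent result of \citet{bartos2025} makes these questions concrete. They connect the projected least mean square (LMS) estimator to the certainty-equivalent linear quadratic regulator (LQR). If the diameter $d$ of the parameter set and the step size are small enough, they prove that the state is bounded and satisfies
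\begin{equation}\label{eq:source}
\sum_{k=0}^T\|x_k\|^2\le c_1\|x_0\|^2+c_2\|\hat\theta_0-\theta_0\|^2+c_3\sum_{k=0}^T\|w_k\|^2+c_4\sum_{k=0}^T\|\Delta\theta_k\|,
\end{equation}
where $w_k$ is the disturbance, $\hat\theta_0$ the initial estimate, and $\Delta\theta_k$ the parameter increment. Time variation enters their analysis of the estimator through the single term $2d\|\Delta\theta_k\|$, which involves neither the number of states nor the number of parameters.

In this work, we show that this dimension-free product of diameter and drift reflects a limit on all controllers, and we compute the limit for fully actuated plants.

\subsection{Related Work}

\hspace{16pt}\textbf{Adaptive control under time variation:} Projection and leakage are classical ways of making parameter estimators robust \citep{ioannou1996}. \citet{miller2017} showed that the normalized projection algorithm with pole placement gives convolution bounds on compact convex parameter sets of any size, and that it tolerates sufficiently slow variation. \citet{yu2023} use convex body chasing and obtain a state bound that is exponential in the path length, with the number of parameters in the exponent. \citet{kohler2026} extends bounds of the type~\eqref{eq:source} to nonlinear predictive control, assuming either open-loop stability or small uncertainty. All of these are sufficient conditions.

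\textbf{Limits of feedback:} Exact thresholds are known for scalar systems with Lipschitz uncertainty \citep{xie2000} and for hidden Markov jump parameters \citep{xue2001}. \citet{ho2026} finds the exact minimax peak for a scalar plant with a constant unknown pole, and notes that an arbitrarily varying pole can be handled exactly when its interval has length less than two. \citet{tsakalis1997} derives lower bounds on the performance of a class of estimators from bursting. For constant unknown matrices, \citet{chen2021} prove that the cost must be exponential in the dimension, and \citet{chen2021robust} give a nearly matching $\ell^2$-gain for fully actuated plants. To our knowledge, neither the exact relation between diameter and drift nor the constant in the exponent of the gain as a function of diameter and path length has been determined.

\textbf{Online learning:} The energy inequality behind the LMS underlies its $H^\infty$-optimality \citep{hassibi1996}, and prediction bounds of the order ``radius times path length'' go back to \citet{herbster2001}. We also use exponential weighting \citep{vovk1990} over sequences of choices \citep{herbster1998}. Our lower bound fixes the plant only after seeing the inputs, in the manner of the resisting oracles of \citet{nemirovski1983}. \citet{chen2021} use this idea in control to push the state into a new direction at every step.

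\subsection{Contributions}

Our main results concern deterministic causal controllers and the class $\F(d)$ of normalized fully actuated plants, of any dimension, whose parameter set has diameter at most $d$ (Definition~\ref{def:class}).

First, for a drift of at most $\delta\le d$ per step, we show that the best exponential rate that can be guaranteed over $\F(d)$ is
\begin{equation}\label{eq:rhostar}
\rho_*(d,\delta):=\left(\frac{\delta^2(2d^2-\delta^2)}{4}\right)^{1/4}
\end{equation}
(Theorem~\ref{thm:drift}). It is attained by the scheme of \citet{bartos2025} with a small input weight and two changes to the estimator: normalization and a specific leakage factor. As a consequence, a bound of the form~\eqref{eq:source} is achievable on every plant in $\F(d)$ if and only if $d\le\sqrt2$.

Second, we identify what replaces~\eqref{eq:source} for large $d$. The logarithm of the optimal worst-case $\ell^2$-gain under path length $V$ is asymptotic to $(d^2+\sqrt2\,dV)/(4e)$ (Theorem~\ref{thm:gain}). The controller that attains it does not know $V$, but it is not computationally efficient.

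For general pointwise stabilizable plants, we obtain a sufficient condition only: the certainty-equivalent LQR is stabilizing if $\rho_*(d,\delta)$ is small relative to constants of the Riccati solution (Proposition~\ref{prop:loop}).

\subsection{Outline and Notation}

\hspace{16pt}\textbf{Outline:} Section~\ref{sec:setup} introduces the plant class. Section~\ref{sec:main} describes the controllers and the worst-case plant and states the two theorems. Section~\ref{sec:example} evaluates the threshold, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{app}.

\textbf{Notation:} We write $\N=\{0,1,\dots\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or sequence and for the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The standard basis vectors are $\be_i$, and $x(i)=\be_i^\top x$. The Euclidean projection onto $\Theta$ is $\Pi_\Theta$. We use $0^0=1$, and $O(\cdot)$ hides absolute constants only.

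\section{Problem Setup}\label{sec:setup}

As in \citet{bartos2025}, the plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+w_k,\qquad k\in\N,
\end{equation}
with measured state $x_k\in\R^n$ and input $u_k\in\R^m$. The disturbance $w_k\in\R^n$ and the parameter $\theta_k\in\R^p$ are unknown. We write $\Delta\theta_k=\theta_{k+1}-\theta_k$ and $V_{s,T}=\sum_{k=s}^{T-1}\|\Delta\theta_k\|$.

\begin{assumption}[Parameters]\label{ass:theta}
The maps $A$ and $B$ are known and affine. All $\theta_k$ lie in a known compact convex set $\Theta$ of diameter at most $d$, and $(A(\theta),B(\theta))$ is stabilizable for each $\theta\in\Theta$.
\end{assumption}

A numerical threshold on $d$ only makes sense once the unit of $\theta$ is fixed, which the following definition does.

\begin{definition}[Normalized fully actuated plants]\label{def:class}
The class $\F(d)$ consists of all plants, with any $n$ and $p$, that satisfy Assumption~\ref{ass:theta}, $B\equiv I_n$, and $\|A(\theta)-A(\theta')\|\le\|\theta-\theta'\|$ for all $\theta,\theta'\in\R^p$.
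\end{definition}

The basic example is $\theta=\mathrm{vec}(A)$, for which diameter and drift are measured in the Frobenius norm. A \emph{controller} is any sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$. It may depend on $A(\cdot)$, $B(\cdot)$, $\Theta$, and the bounds on the parameter variation. Its memory, computation, and input size are unrestricted, so deliberate probing is allowed.

\begin{definition}[Rate and gain]\label{def:rate}
Fix a plant and a set of admissible parameter sequences. A controller \emph{achieves the rate} $\rho>0$ if there is a constant $C$ such that
\begin{equation}\label{eq:conv}
\|x_T\|\le C\Big(\rho^T\|x_0\|+\sum_{k=0}^{T-1}\rho^{T-1-k}\|w_k\|\Big)
\end{equation}
for all $T$, $x_0$, $\{w\}$, and admissible $\{\theta\}$. It is \emph{stabilizing} if it achieves a rate $\rho<1$. Its \emph{$\ell^2$-gain} is the infimum of all $\Gamma$ such that, for all $x_0$, $\{w\}$, and admissible $\{\theta\}$,
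\[
\sum_{k=0}^\infty\|x_k\|^2\le\Gamma^2\Big(\|x_0\|^2+\sum_{k=0}^\infty\|w_k\|^2\Big).
\]
\end{definition}

By Young's convolution inequality, \eqref{eq:conv} with $\rho<1$ gives $\Gamma\le C/(1-\rho)$. We say that the \emph{drift is at most $\delta$} if $\|\Delta\theta_k\|\le\delta$ for all $k$. It suffices to consider $\delta\le d$, since $\delta=d$ already admits every sequence in $\Theta$. Finally, $\Gamma_*(d,V)$ is the supremum over $\F(d)$ of the infimum over controllers of the $\ell^2$-gain, when the admissible sequences are those with $V_{0,\infty}\le V$.

\section{Main Results}\label{sec:main}

We first describe the model learner and the policy, which give the upper bounds. We then construct the plant that gives both lower bounds.

\subsection{Model Learner}\label{sec:learner}

The center of the smallest ball containing $\Theta$ lies in $\Theta$. When designing a controller, we shift the parameter so that this center is the origin. By the theorem of \citet{jung1901}, the radius $r_\Theta$ of the ball satisfies
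\begin{equation}\label{eq:jung}
r_\Theta\le d\sqrt{\frac{p}{2p+2}}<r:=\frac{d}{\sqrt2}.
\end{equation}
Define the regressor by $D(x,u)\theta=(A(\theta)-A(0))x+(B(\theta)-B(0))u$. Our policies will ensure $\|D(x_k,u_k)\|\le L_D\|x_k\|$ for a known $L_D>0$, with $L_D=1$ on $\F(d)$. For $x_k\ne0$, let
\[
G_k=\frac{D(x_k,u_k)}{L_D\|x_k\|},\qquad
y_k=\frac{x_{k+1}-A(0)x_k-B(0)u_k}{L_D\|x_k\|},\qquad
v_k=\frac{w_k}{L_D\|x_k\|},
\]
and set all three to zero if $x_k=0$. In either case,
\begin{equation}\label{eq:data}
y_k=G_k\theta_k+v_k,\qquad\|G_k\|\le1.
\end{equation}
The \emph{leaky normalized LMS} with leakage factors $\lambda_k\in[0,1]$ is
\begin{equation}\label{eq:lms}
\hat\theta_{k+1}=\lambda_k\,\Pi_\Theta\big[\hat\theta_k+G_k^\top(y_k-G_k\hat\theta_k)\big],\qquad\hat\theta_0\in\Theta.
\end{equation}
Its iterates stay in $\Theta$. We denote its normalized prediction error by $\varepsilon_k=\|G_k(\hat\theta_k-\theta_k)\|$.

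\begin{proposition}[Leaky LMS bounds]\label{prop:lms}
Let Assumption~\ref{ass:theta} hold, fix any data satisfying~\eqref{eq:data}, and let $s\le T$.
\begin{enumerate}[a)]
\item Let the drift be at most $\delta\in(0,d]$, and use the constant factor
\begin{equation}\label{eq:lambda}
\lambda_k\equiv\lambda_*:=\frac{\sqrt{2d^2-\delta^2}-\delta}{\sqrt{2d^2-\delta^2}+\delta}\in[0,1).
\end{equation}
Then
\begin{equation}\label{eq:lmsa}
\sum_{k=s}^{T-1}\varepsilon_k^2\le2d^2+\sum_{k=s}^{T-1}\big(\sigma^2+\|v_k\|^2\big),
\quad\text{where}\quad
\sigma^2:=\frac{\lambda_*\delta^2+(1-\lambda_*)^2r_\Theta^2}{1-\lambda_*^2}<\rho_*(d,\delta)^2.
\end{equation}
\item Let $r\ge3$, $\mathcal L=\{(1-1/r)^j:j=0,\dots,\lceil d\rceil\}$, and $c\ge0$. There are $\lambda_s,\dots,\lambda_{T-1}\in\mathcal L$, depending on the data and on $\{\theta\}$, such that~\eqref{eq:lms} started from $\hat\theta_s=0$ satisfies
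\begin{equation}\label{eq:lmsb}
\sum_{k=s}^{T-1}\varepsilon_k^2+c\,\#\{k:\lambda_k\ne1\}\le r^2+(r+1+c)V_{s,T}+\sum_{k=s}^{T-1}\|v_k\|^2.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lms}.
\end{proof}

Part a) replaces the term $2d\delta$ in the LMS bound used by \citet{bartos2025} with $\rho_*^2\le d\delta/\sqrt2$. Part b) gives asymptotically the same constant $d/\sqrt2$ per unit of path length, but the factors are chosen in hindsight.

To use part b) causally on $\F(d)$, we run all sequences of factors in parallel. For $r\ge3$, let
\begin{equation}\label{eq:eta}
\eta^{-1}=240\,(1+\ln(3r)).
\end{equation}
Let $\nu$ be the distribution on $\mathcal L\cup\{0\}$ that gives mass $r^{-3}$ to each value other than $1$, and the remaining mass to $1$. The \emph{mixture learner} keeps a finitely supported probability distribution $p_k$ on $\Theta$, with $p_0$ the point mass at $0$. Since $B$ is constant, $G_k$ is known before $u_k$ is chosen. The learner outputs
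\begin{equation}\label{eq:mix}
\hat\theta_k\in\arg\max_{\theta\in\Theta}F_k(G_k\theta),\qquad
F_k(y):=\sum_\vartheta p_k(\vartheta)\,e^{-\eta\|y-G_k\vartheta\|^2},
\end{equation}
with ties broken by a fixed rule. After $y_k$ is observed, it multiplies the mass of each point $\vartheta$ by $e^{-\eta\|y_k-G_k\vartheta\|^2}/F_k(y_k)$. It then distributes this mass according to $\nu(\lambda)$ over the points $\lambda\,\Pi_\Theta[\vartheta+G_k^\top(y_k-G_k\vartheta)]$. The result is $p_{k+1}$.

The learner predicts with a mode of the mixture. The next lemma shows that this controls a truncated squared error, however widely the mixture is spread.

\begin{lemma}[Prediction by the mode]\label{lem:mode}
Let $F(y)=\sum_i p_ie^{-\eta\|y-z_i\|^2}$ be a finite sum with $\eta>0$, $p_i\ge0$, and $\sum_ip_i=1$. Then $F$ has a global maximizer. Each global maximizer $\hat y$ is a convex combination of the $z_i$ and satisfies
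\[
-\frac1\eta\ln F(y)\ge\min\Big\{\|y-\hat y\|^2,\frac1{40\eta}\Big\}\qquad\text{for all }y.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mode}.
\end{proof}

\subsection{Policy Update}\label{sec:policy}

The policy is certainty equivalent: $u_k=K(\hat\theta_k)x_k$. We need the following properties of $K$.

\begin{assumption}[Gain schedule]\label{ass:K}
There are constants $a\in[0,1)$, $\kappa\ge1$, $L_P\ge0$, $L_D>0$ and matrices $I\preceq P(\theta)\preceq\kappa^2I$ such that, for all $\theta,\theta'\in\Theta$ and $x\in\R^n$,
\begin{gather*}
\|(A(\theta)+B(\theta)K(\theta))x\|_{P(\theta)}\le a\|x\|_{P(\theta)},\qquad
\|x\|_{P(\theta')}\le e^{L_P\|\theta'-\theta\|}\|x\|_{P(\theta)},\\
\|D(x,K(\theta)x)\|\le L_D\|x\|.
\end{gather*}
\end{assumption}

Under Assumption~\ref{ass:theta}, the LQR gain with any weights $Q,R\succ0$ has these properties. Scale both weights so that $Q\succeq I$, and let $P(\theta)$ be the Riccati solution. Both $P$ and $K$ are Lipschitz on $\Theta$ \citep[Appendix~A.2]{bartos2025}, which gives $\kappa$, $L_P$, and $L_D$. The Riccati equation gives $a=(1-\kappa^{-2})^{1/2}$.

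On $\F(d)$, the \emph{deadbeat gain} $K(\theta)=-A(\theta)$ satisfies Assumption~\ref{ass:K} with $P\equiv I$, $\kappa=L_D=1$, and $a=L_P=0$.

\begin{proposition}[Closed-loop rate]\label{prop:loop}
Let Assumptions~\ref{ass:theta} and~\ref{ass:K} hold, and let the drift be at most $\delta\in(0,d]$. Then $u_k=K(\hat\theta_k)x_k$ with the estimator~\eqref{eq:lms}, \eqref{eq:lambda} achieves every rate
\[
\rho>(a+\kappa L_D\sigma)\,e^{2L_P\sigma}.
\]
In particular, it is stabilizing if $(a+\kappa L_D\rho_*)e^{2L_P\rho_*}\le1$, where $\rho_*=\rho_*(d,\delta)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

That slow enough drift is tolerated on a set of any size is in line with \citet{miller2017}. What we need from Proposition~\ref{prop:loop} is the explicit rate.

\subsection{Worst-Case Plant}\label{sec:plant}

For $r_0,\zeta>0$, consider the plant with $B=I_n$, $\theta=\mathrm{vec}(A)$, and
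\begin{equation}\label{eq:hard}
\Theta=\big\{\mathrm{vec}(M+E):\ M\text{ is entrywise nonnegative},\ \|M\|_F\le r_0,\ \|E\|_F\le\zeta\big\}.
\end{equation}
Two nonnegative matrices have a nonnegative inner product, so this plant belongs to $\F(\sqrt2r_0+2\zeta)$. The sign constraint is what allows the lower bounds to match the factor $1/\sqrt2$ in~\eqref{eq:jung}.

The parameter sequence is built from a chain of links. Link $j$ maps coordinate $i_j$ of the state to coordinate $i_{j+1}$, and it has weight $f_{k,j}$ at time $k$. The weight rises before time $j$, amplifies the state at time $j$, and falls afterwards. Different links are orthogonal, so many of them can change at once at a small cost in drift. Each $i_j$ is chosen among the coordinates in which the recent states were small. The matrix $E$ then cancels the remaining effect of link $j$ before time $j$, so that probing does not reveal it.

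\begin{proposition}[Hidden chain]\label{prop:chain}
Let $T\in\{1,2,\dots\}\cup\{\infty\}$, let $H\ge1$ be an integer, and let $\rho,r_0,\zeta>0$. Let $(f_{k,j})_{0\le k,j<T}$ be nonnegative numbers, with rows $f_k$, such that
\[
f_{k,k}=\rho,\qquad f_{k,j}=0\ \text{ if }|k-j|>H,\qquad\|f_k\|\le r_0.
\]
Let $\tau=\min\{1/2,\zeta/(3r_0)\}$ and $n\ge(H+1)(\tau^{-2}+2)$. Consider the plant~\eqref{eq:hard} with $x_0=\be_1$ and $w\equiv0$. For every controller there are $\theta_k\in\Theta$, $0\le k<T$, such that
\[
\|\Delta\theta_k\|\le\|f_{k+1}-f_k\|+2\zeta\quad(k+1<T),\qquad\quad\|x_k\|\ge\rho^k\quad(k\in\N,\ k\le T).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

It remains to choose the weights. Under a drift bound, we want a sequence $f$ on $\mathbb Z$ with the largest central value, given its norm and the norm of its difference sequence. This is the extremal problem behind the sharp discrete interpolation inequality of \citet{ilyin2015}, and it is solved by two-sided geometric sequences. For the norms $d/\sqrt2$ and $\delta$, the solution is $\rho_*\lambda_*^{|j|}$. Its ratio is exactly the leakage factor~\eqref{eq:lambda}.

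\subsection{Closed-loop Limits}\label{sec:limits}

Propositions~\ref{prop:loop} and~\ref{prop:chain} give the same rate, which is our first main result.

\begin{theorem}[Exact trade-off between diameter and drift]\label{thm:drift}
Let $0<\delta\le d$, and let the drift be at most $\delta$.
\begin{enumerate}[a)]
\item On every plant in $\F(d)$, the estimator~\eqref{eq:lms}, \eqref{eq:lambda} with the deadbeat gain achieves a rate smaller than $\rho_*(d,\delta)$. The same holds with the LQR gain for $Q=I$ and $R=\epsilon I$, if $\epsilon>0$ is small enough for that plant.
\item For every $0<\rho<\rho_*(d,\delta)$ there is a plant in $\F(d)$ with the following property. For every controller, some admissible parameter sequence gives $\|x_k\|\ge\rho^k$ for all $k$, with $x_0=\be_1$ and $w\equiv0$.
\item Every plant in $\F(d)$ has a stabilizing controller if and only if
\begin{equation}\label{eq:threshold}
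\delta^2(2d^2-\delta^2)\le4.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

For $d\le\sqrt2$, condition~\eqref{eq:threshold} always holds. For $d>\sqrt2$, it reads
\begin{equation}\label{eq:deltac}
\delta\le\delta_c(d):=\frac{\sqrt{d^2+2}-\sqrt{d^2-2}}{\sqrt2}=\frac{\sqrt2}{d}\big(1+O(d^{-4})\big).
\end{equation}

The second main result measures variation by path length, as~\eqref{eq:source} does. The parameter may now jump, and its speed may change in an unknown way.

\begin{theorem}[Optimal $\ell^2$-gain]\label{thm:gain}
There are absolute constants $c_0,d_0$ such that the following holds for $d\ge d_0$, with $\epsilon_d=c_0(\ln d)^2/d$.
\begin{enumerate}[a)]
\item For all $V>0$,
\[
(1-\epsilon_d)\,\frac{d^2+\sqrt2\,dV}{4e}\le\ln\Gamma_*(d,V)\le(1+\epsilon_d)\,\frac{d^2+\sqrt2\,dV}{4e}.
\]
The lower bound already holds for $x_0=\be_1$ and $w\equiv0$. The upper bound is achieved by the mixture learner with the deadbeat gain, which does not depend on $V$.
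\item Let $V_0\ge0$ and $0\le\delta\le(1-\epsilon_d)\sqrt2/d$, and admit all sequences with $V_{s,T}\le V_0+\delta(T-s)$ for all $s\le T$. Then the same controller is stabilizing on every plant in $\F(d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

By part b) and~\eqref{eq:deltac}, the critical drift for large $d$ is asymptotically the same whether the bound holds at every step or only on average.

\subsection{Discussion}\label{sec:discussion}

Theorem~\ref{thm:drift} settles how far the diameter condition of \citet{bartos2025} can be relaxed on $\F(d)$. Their boundedness result allows arbitrary variation, which is the case $\delta=d$ with $\rho_*=d/\sqrt2$. If $d>\sqrt2$, then on some plant the left side of~\eqref{eq:source} can be made to grow exponentially in $T$, while the right side grows at most linearly. This holds for every controller and all constants $c_1,\dots,c_4$, even if they are tuned to the initial state. If $d\le\sqrt2$, then the choice $\delta=d$ gives $\lambda_*=0$. With $\hat\theta_0=0$ the controller is a fixed gain, and it satisfies~\eqref{eq:source} with $c_2=c_4=0$. Thus, in the worst case over $\F(d)$, a bound that is additive in the path length is available only when adaptation is not needed for stability.

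On the other hand, the architecture of \citet{bartos2025} loses nothing under a drift bound. Probing, set-membership estimation, and dual control cannot enlarge the region~\eqref{eq:threshold}.

Theorem~\ref{thm:gain} uses a difference between estimation and control. On a scalar plant, a jump of size $d$ costs the LMS without leakage a squared error of $d^2$. This is $d$ per unit of path length, more than the $d/\sqrt2$ in~\eqref{eq:lmsb}. However, the jump increases $\ln\|x_k\|$ by only $\ln d$. The truncated error in Lemma~\ref{lem:mode} is therefore enough for control, and it makes the price of not knowing the leakage factors negligible.

Both theorems describe the worst case over all dimensions. The dimension of the plant in Theorem~\ref{thm:drift}b) is finite and does not depend on the time horizon, but it grows with $d/\delta$ and as $\rho\to\rho_*$. The plant in Theorem~\ref{thm:gain}a) depends on $d$ and $V$. A particular plant, especially one of low dimension, may tolerate more drift than~\eqref{eq:threshold} and have a smaller gain.

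\section{Numerical Example}\label{sec:example}

Table~\ref{tab} evaluates~\eqref{eq:deltac} and the corresponding leakage factor, which equals $\sqrt{(d^2-2)/(d^2+2)}$. For comparison, the term $2d\|\Delta\theta_k\|$ in the LMS bound of \citet{bartos2025}, used with a normalized step and the deadbeat gain, would certify stability for $\delta<1/(2d)$. For large $d$, the true limit is larger by a factor approaching $2\sqrt2$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
Diameter $d$ & $\sqrt2$ & $2$ & $5$ & $10$\\\hline
Critical drift $\delta_c(d)$ & 1.414 & 0.732 & 0.283 & 0.141\\
Leakage factor $\lambda_*$ at $\delta_c(d)$ & 0 & 0.577 & 0.923 & 0.980\\
$1/(2d)$ & 0.354 & 0.250 & 0.100 & 0.050
\end{tabular}
\caption{The largest drift for which every plant in $\F(d)$ can be stabilized.}\label{tab}
\end{table}

The leakage cannot simply be dropped. Take $x_{k+1}=\theta_kx_k+u_k$ with $\Theta=[-0.6,0.6]$, so that $d=\delta=1.2$ and $\rho_*\approx0.85$. With $\lambda_k\equiv1$, $\hat\theta_0=0$, $x_0\neq0$, and $\theta_k=0.6(-1)^k$, the estimator returns $\hat\theta_{k+1}=\theta_k$. The deadbeat gain then gives $|x_{k+1}|=1.2|x_k|$ for $k\ge1$.

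\section{Conclusion and Outlook}\label{sec:conclusion}

For normalized fully actuated plants of arbitrary dimension, we found the exact set of pairs $(d,\delta)$ for which deterministic feedback can guarantee stability, and the leading term of the logarithm of the optimal $\ell^2$-gain for large $d$. Three questions remain open. The first is a matching converse to Proposition~\ref{prop:loop} for underactuated plants. The second is whether an efficient learner attains the exponent of Theorem~\ref{thm:gain}. The third is whether randomization helps against parameter sequences that are fixed in advance, since the sequence in Proposition~\ref{prop:chain} depends on the controller's later inputs.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Preliminaries}\label{app:prelim}

Let $t_*=\delta/\sqrt{2d^2-\delta^2}\in(0,1]$. From~\eqref{eq:rhostar} and~\eqref{eq:lambda},
\begin{gather}
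\frac{1-\lambda_*}{1+\lambda_*}=t_*,\qquad
\frac{\lambda_*}{1-\lambda_*^2}=\frac{t_*^{-1}-t_*}{4},\qquad
\frac{1+\lambda_*^2}{1-\lambda_*^2}=\frac{t_*^{-1}+t_*}{2},\label{eq:id1}\\
\rho_*^2\,t_*=\frac{\delta^2}{2},\qquad\frac{\rho_*^2}{t_*}=d^2-\frac{\delta^2}{2}.\label{eq:id2}
\end{gather}

Let $\hat\theta_k^+=\Pi_\Theta[\hat\theta_k+G_k^\top(y_k-G_k\hat\theta_k)]$ be the estimate before leakage, and let $\varphi_k=\hat\theta_k-\theta_k$. The projection is nonexpansive, $\theta_k\in\Theta$, and $\|G_k\|\le1$. This gives the standard LMS inequality
\begin{align}
\|\hat\theta_k^+-\theta_k\|^2&\le\|\varphi_k\|^2+2\langle G_k\varphi_k,v_k-G_k\varphi_k\rangle+\|v_k-G_k\varphi_k\|^2\nonumber\\
&=\|\varphi_k\|^2-\varepsilon_k^2+\|v_k\|^2.\label{eq:energy}
\end{align}

We treat disturbances as in \citet{miller2017}, by separating the times at which they are small relative to the state.

\begin{lemma}[Restart]\label{lem:restart}
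Let $\bar a,\omega,\rho>0$ and $C\ge1$. Suppose that $\|x_{k+1}\|\le\bar a\|x_k\|+\|w_k\|$ for all $k$. Suppose also that $\|x_T\|\le C\rho^{T-s}\|x_s\|$ whenever $\|w_k\|<\omega\|x_k\|$ for all $s\le k<T$. Then~\eqref{eq:conv} holds with the constant $C(1+\bar a/\omega)$.
\end{lemma}
\begin{proof}
If no $j<T$ has $\|w_j\|\ge\omega\|x_j\|$, take $s=0$. Otherwise, let $j$ be the last such time. Then $\|x_{j+1}\|\le(1+\bar a/\omega)\|w_j\|$, and the hypothesis applies with $s=j+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lms}}\label{app:lms}

\emph{Part a).} Write $\lambda=\lambda_*$. We have $\varphi_{k+1}=\lambda(\hat\theta_k^+-\theta_k)-(\theta_{k+1}-\lambda\theta_k)$. The Cauchy--Schwarz inequality gives $(\lambda\alpha+\beta)^2\le\alpha^2+\beta^2/(1-\lambda^2)$ for real $\alpha,\beta$. Hence, by~\eqref{eq:energy},
\[
\|\varphi_{k+1}\|^2\le\|\varphi_k\|^2-\varepsilon_k^2+\|v_k\|^2+\frac{\|\theta_{k+1}-\lambda\theta_k\|^2}{1-\lambda^2}.
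\]
Expanding the squares shows that
\[
\|\theta_{k+1}-\lambda\theta_k\|^2=\lambda\|\Delta\theta_k\|^2+(1-\lambda)^2\|\theta_k\|^2+(1-\lambda)\big(\|\theta_{k+1}\|^2-\|\theta_k\|^2\big).
\]
Therefore $U_k=\|\varphi_k\|^2-\|\theta_k\|^2/(1+\lambda)$ satisfies $U_{k+1}-U_k\le-\varepsilon_k^2+\|v_k\|^2+\sigma^2$. Summing and using $|U_k|\le d^2$ gives the bound in~\eqref{eq:lmsa}. By~\eqref{eq:jung}, \eqref{eq:id1}, and~\eqref{eq:id2},
\[
\sigma^2=\frac{\delta^2(t_*^{-1}-t_*)}{4}+t_*r_\Theta^2<\frac{\delta^2}{4t_*}+\frac{t_*}{2}\Big(d^2-\frac{\delta^2}{2}\Big)=\frac{\rho_*^2}{2}+\frac{\rho_*^2}{2}=\rho_*^2.
\]

\emph{Part b).} We keep the data fixed, draw the factors at random, and prove~\eqref{eq:lmsb} in expectation. Let $U(\vartheta,\theta)=\|\vartheta-\theta\|^2-\|\theta\|^2/2$. Divide the segment from $\theta_k$ to $\theta_{k+1}$ into $\lceil d\rceil$ pieces of equal length $h_k\le1$. Start from $\vartheta=\hat\theta_k^+$. After each piece, multiply $\vartheta$ by $1-1/r$ with probability $h_k$, independently of all other draws. This defines $\lambda_k\in\mathcal L$, and the final value of $\vartheta$ is $\hat\theta_{k+1}$. All intermediate points lie in $\Theta$, so their norms are at most $r$.

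Consider one piece, from $\theta$ to $\theta'$, condition on the current $\vartheta$, and let $z=\|2\vartheta-\theta'\|$. The function $U(\vartheta,\cdot)$ is convex, with gradient $\theta'-2\vartheta$ at $\theta'$. Hence $U(\vartheta,\theta')-U(\vartheta,\theta)\le zh_k$. Multiplying $\vartheta$ by $1-1/r$ changes $U(\cdot,\theta')$ by
\[
-\frac2r\langle\vartheta,\vartheta-\theta'\rangle+\frac{\|\vartheta\|^2}{r^2}
=-\frac{z^2-\|\theta'\|^2}{2r}+\frac{\|\vartheta\|^2}{r^2}\le-\frac{z^2}{2r}+\frac r2+1.
\]
The expected change of $U$ over the piece is thus at most $h_k(z-z^2/(2r)+r/2+1)\le(r+1)h_k$. Together with~\eqref{eq:energy}, this yields
\[
\mathbb E\,U(\hat\theta_{k+1},\theta_{k+1})-\mathbb E\,U(\hat\theta_k,\theta_k)\le-\mathbb E\,\varepsilon_k^2+\|v_k\|^2+(r+1)\|\Delta\theta_k\|.
\]
Now sum over $k$, and use $U(0,\theta_s)\le r^2/2$ and $U(\hat\theta_T,\theta_T)\ge-r^2/2$. The number of $k$ with $\lambda_k\neq1$ is at most the number of multiplications, whose expectation is $V_{s,T}$. So~\eqref{eq:lmsb} holds in expectation, and hence for some outcome.\qed

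\subsection{Proof of Lemma~\ref{lem:mode}}\label{app:mode}

The function $F$ is positive, smooth, and vanishes at infinity, so it has a global maximizer. Let $\hat y$ be one, and put $\xi_i=z_i-\hat y$. The condition $\nabla F(\hat y)=0$ reads
\begin{equation}\label{eq:stationary}
\sum_ip_ie^{-\eta\|\xi_i\|^2}\xi_i=0,
\end{equation}
so $\hat y$ is a convex combination of the $z_i$. Let $\xi=y-\hat y$ and $t_i=2\eta\langle\xi,\xi_i\rangle$.

\emph{Case 1: $\eta\|\xi\|^2\le1/4$.} Then $t_i^2\le\eta\|\xi_i\|^2$. For all real $t$ we have $e^t-t\le e^{t^2}$, since $e^t\le1+t+t^2$ for $t\le1$ and $e^t\le e^{t^2}$ for $t\ge1$. By~\eqref{eq:stationary},
\[
F(y)=e^{-\eta\|\xi\|^2}\sum_ip_ie^{-\eta\|\xi_i\|^2}(e^{t_i}-t_i)\le e^{-\eta\|\xi\|^2}.
\]

\emph{Case 2: $\eta\|\xi\|^2>1/4$.} Each $z_i$ is at distance at least $\|\xi\|/2$ from $y$ or from $\hat y$. Since $\hat y$ is a maximizer,
\[
F(y)\le\tfrac12\big(F(y)+F(\hat y)\big)\le\tfrac12\big(1+e^{-1/16}\big)<0.97<e^{-1/40}.
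\]
The two cases give the claim.\qed

\subsection{Proof of Proposition~\ref{prop:loop}}\label{app:loop}

Choose $\omega>0$ such that $\sigma'=\sigma+3\omega$ satisfies $(a+\kappa L_D\sigma')e^{2L_P\sigma'}\le\rho$. The closed loop is
\begin{equation}\label{eq:cl}
x_{k+1}=\big(A(\hat\theta_k)+B(\hat\theta_k)K(\hat\theta_k)\big)x_k-D(x_k,u_k)\varphi_k+w_k.
\end{equation}
In particular, $\|x_{k+1}\|\le(a\kappa+L_Dd)\|x_k\|+\|w_k\|$ for all $k$.

Suppose that $\|w_k\|<L_D\omega\|x_k\|$ for $s\le k<T$, so that $\|v_k\|<\omega$. Let $N=T-s$ and $t_k=\varepsilon_k+\|v_k\|$. By~\eqref{eq:lmsa}, the Cauchy--Schwarz inequality, and $d\sqrt{2N}\le\omega N+d^2/(2\omega)$,
\begin{equation}\label{eq:sumt}
\sum_{k=s}^{T-1}t_k\le\sqrt{2d^2N+N^2(\sigma^2+\omega^2)}+N\omega\le N\sigma'+\frac{d^2}{2\omega}.
\end{equation}
The estimate moves by $\|\hat\theta_{k+1}-\hat\theta_k\|\le t_k+(1-\lambda_*)r_\Theta\le t_k+\sigma'$, where we used the definition of $\sigma$. Let $W_k=\|x_k\|_{P(\hat\theta_k)}$. Assumption~\ref{ass:K} and~\eqref{eq:cl} give
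\[
W_{k+1}\le e^{L_P(t_k+\sigma')}(a+\kappa L_Dt_k)\,W_k.
\]
With $\chi=\kappa L_D/(a+\kappa L_D\sigma')$, the inequality $1+t\le e^t$ gives $a+\kappa L_Dt_k\le(a+\kappa L_D\sigma')e^{\chi(t_k-\sigma')}$. Hence $W_{k+1}\le\rho\,e^{(\chi+L_P)(t_k-\sigma')}W_k$. Multiplying these bounds and using~\eqref{eq:sumt},
\[
\|x_T\|\le\kappa\exp\Big(\frac{(\chi+L_P)d^2}{2\omega}\Big)\rho^N\|x_s\|.
\]
Lemma~\ref{lem:restart}, with $L_D\omega$ in place of $\omega$, completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

We first construct a state trajectory and show that it grows. We then exhibit parameters that produce it.

\emph{Step 1: the trajectory.} Call a coordinate $i$ \emph{light} for $z\in\R^n$ if $|z(i)|\le\tau\|z\|$. At most $\tau^{-2}$ coordinates are not light for a given vector. Start with $x_0=\be_1$ and $i_0=1$. Whenever $x_k$ and $i_k$ are defined, let
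\[
b_k=\rho\,x_k(i_k)+2\rho\tau\,\mathrm{sgn}(x_k(i_k))\,\|x_k\|,\qquad\mathrm{sgn}(0):=1,
\]
so that $|b_k|=\rho|x_k(i_k)|+2\rho\tau\|x_k\|$. Suppose that $k<T$ and that $x_0,\dots,x_k$ and $i_0,\dots,i_k$ are defined. Let $u_k=\pi_k(x_0,\dots,x_k)$ and
\[
z_k=u_k+\sum_{j<k}f_{k,j}\,x_k(i_j)\,\be_{i_{j+1}}.
\]
Ignoring negative time indices, choose a coordinate $i_{k+1}$ that
\begin{enumerate}[(i)]
\item differs from $i_{k-2H},\dots,i_k$, and
\item is light for each of the vectors $z_k$ and $x_{k-H+1},\dots,x_k$.
\end{enumerate}
These conditions exclude at most $2H+1+(H+1)\tau^{-2}<n$ coordinates, so a choice exists. Set
\[
x_{k+1}=z_k+b_k\be_{i_{k+1}}.
\]

\emph{Step 2: growth.} Since $i_{k+1}$ is light for $z_k$, we have $|x_{k+1}(i_{k+1})|\ge|b_k|-\tau\|z_k\|$. The vectors $x_{k+1}$ and $z_k$ agree in all other coordinates, so $\|x_{k+1}\|\ge\sqrt{1-\tau^2}\,\|z_k\|\ge\|z_k\|/2$. It follows that
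\[
|b_{k+1}|\ge\rho\big(|b_k|-\tau\|z_k\|\big)+\rho\tau\|z_k\|=\rho|b_k|.
\]
Since $|b_0|=\rho(1+2\tau)$ and $|b_k|\le\rho(1+2\tau)\|x_k\|$, we obtain $\|x_k\|\ge\rho^k$.

\emph{Step 3: the parameters.} With all coordinates now fixed, let $S_j=\be_{i_{j+1}}\be_{i_j}^\top$ and $M_k=\sum_{j<T}f_{k,j}S_j$ for $k<T$. Each $M_k$ is a finite sum and is entrywise nonnegative. By (i), the coordinates $i_j$ with $k-H\le j\le k+H+1$ are distinct. The corresponding matrices $S_j$ are therefore orthonormal, and
\[
\|M_k\|_F=\|f_k\|\le r_0,\qquad\|M_{k+1}-M_k\|_F=\|f_{k+1}-f_k\|.
\]
The residual $g_k=x_{k+1}-M_kx_k-u_k$ equals
\[
g_k=2\rho\tau\,\mathrm{sgn}(x_k(i_k))\,\|x_k\|\,\be_{i_{k+1}}-\sum_{k<j\le k+H,\ j<T}f_{k,j}\,x_k(i_j)\,\be_{i_{j+1}}.
\]
For each $j$ in this sum, condition (ii) at step $j-1$ says that $i_j$ is light for $x_k$. The vectors $\be_{i_{j+1}}$ in the sum are distinct, and $\rho\le r_0$. Hence
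\[
\|g_k\|\le(2\rho+r_0)\tau\|x_k\|\le\zeta\|x_k\|.
\]
Let $E_k=g_kx_k^\top/\|x_k\|^2$ and $\theta_k=\mathrm{vec}(M_k+E_k)$. Then $\|E_k\|_F\le\zeta$, so $\theta_k\in\Theta$ and the bound on $\|\Delta\theta_k\|$ holds. Moreover, $x_{k+1}=(M_k+E_k)x_k+u_k$. By induction on $k$, the closed loop with this parameter sequence produces exactly the trajectory of Step~1.\qed

\subsection{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

\emph{Part a).} For the deadbeat gain, Proposition~\ref{prop:loop} gives every rate above $\sigma$, and $\sigma<\rho_*$. For the LQR gain, let $X(\theta)\succeq I$ be the Riccati solution. Then $A(\theta)+K(\theta)=\epsilon(\epsilon I+X(\theta))^{-1}A(\theta)$. For small $\epsilon$, Assumption~\ref{ass:K} therefore holds with $P\equiv I$, $\kappa=L_D=1$, $L_P=0$, and $a=\epsilon\max_{\theta\in\Theta}\|A(\theta)\|$. It suffices to take $\epsilon$ so small that also $a+\sigma<\rho_*$.

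\emph{Part b).} By~\eqref{eq:id1} and~\eqref{eq:id2}, the sequence $g(j)=\rho_*\lambda_*^{|j|}$ on $\mathbb Z$ satisfies
\[
\sum_jg(j)^2=\rho_*^2\,\frac{1+\lambda_*^2}{1-\lambda_*^2}=\frac{d^2}{2},\qquad
\sum_j\big(g(j+1)-g(j)\big)^2=2\rho_*^2\,\frac{1-\lambda_*}{1+\lambda_*}=\delta^2.
\]
Choose $\alpha\in(\rho/\rho_*,1)$ and $H\ge1$ with $\rho':=\alpha(g(0)-g(H+1))\ge\rho$. For $k,j\in\N$, let
\[
f_{k,j}=\alpha\max\{g(k-j)-g(H+1),0\}.
\]
Then $f_{k,k}=\rho'$, and $f_{k,j}=0$ for $|k-j|>H$. The map $t\mapsto\max\{t-g(H+1),0\}$ is $1$-Lipschitz and vanishes at $0$. Hence $\|f_k\|\le r_0:=\alpha d/\sqrt2$ and $\|f_{k+1}-f_k\|\le\alpha\delta$. Apply Proposition~\ref{prop:chain} with $\rho'$, $T=\infty$, and $\zeta=(1-\alpha)\delta/2$. The diameter is at most $\alpha d+(1-\alpha)\delta\le d$, the drift is at most $\delta$, and $\|x_k\|\ge\rho^k$.

\emph{Part c).} Condition~\eqref{eq:threshold} is $\rho_*\le1$. If it holds, part a) gives a rate below $1$. Otherwise, apply part b) with $1<\rho<\rho_*$.\qed

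\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

Recall that $r=d/\sqrt2$, so that $(d^2+\sqrt2\,dV)/(4e)=(r^2+rV)/(2e)$. We assume $d\ge5$ throughout, so $r\geq 3$.

\emph{Step 1: the lower bound.} Let
\[
J=\Big\lfloor\frac{r^2}{2e}\Big\rfloor,\qquad\lambda=\sqrt{1-1/J},\qquad
N=\Big\lceil\frac{(2J-1)V}{r}\Big\rceil-1\ge0,\qquad T=2J-1+N.
\]
For $0\le k,j<T$, define
\[
s_k=\min\{\max\{k-J+1,0\},N\},\qquad f_{k,j}=\sqrt e\,\lambda^{|s_k-s_j|}.
\]
The rows $f_k$ are constant for $k\le J-1$ and for $k\ge J-1+N$. For $J-1\le k\le J-1+N$, we claim that
\[
\sum_{j\le k}\lambda^{2(s_k-s_j)}=\sum_{j\ge k}\lambda^{2(s_j-s_k)}=J.
\]
The first sum equals $J$ at $k=J-1$, and it keeps this value as $k$ increases because $\lambda^2J+1=J$. The second sum is treated in the same way, going backward from $k=J-1+N$. Consequently, every row has norm $r_0:=\sqrt{e(2J-1)}<r$.

For $J-1\le k<J-1+N$, we have $f_{k+1,j}=\lambda f_{k,j}$ if $j\le k$, and $f_{k,j}=\lambda f_{k+1,j}$ if $j\ge k+1$. Using $\lambda\ge1-1/J$,
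\[
\|f_{k+1}-f_k\|=(1-\lambda)\sqrt{2eJ}=\frac{\sqrt{2eJ}}{J(1+\lambda)}\le\frac{r}{2J-1}.
\]
Since $Nr/(2J-1)<V$, we can choose $\zeta>0$ with $Nr/(2J-1)+2\zeta T\le V$ and $\sqrt2r_0+2\zeta\le d$. Apply Proposition~\ref{prop:chain} with $H=T$ and $\rho=\sqrt e$, and keep the parameter constant from time $T-1$ on. The plant lies in $\F(d)$, the path length is at most $V$, and $\|x_T\|\ge e^{T/2}\|x_0\|$. Thus $\ln\Gamma_*(d,V)\ge T/2$. Finally, $2J-1\ge r^2/e-3$ gives
\[
\frac T2\ge\frac{(2J-1)(1+V/r)-1}{2}\ge\Big(1-\frac{4e}{r^2}\Big)\frac{r^2+rV}{2e}.
\]

\emph{Step 2: the loss of the mixture.} Consider any plant in $\F(d)$ under the mixture learner and $u_k=-A(\hat\theta_k)x_k$. Since $\hat\theta_k\in\Theta$, we have $\|x_{k+1}\|\le d\|x_k\|+\|w_k\|$ for all $k$. Let $\omega=r^{-2}$, and suppose that $\|w_k\|<\omega\|x_k\|$ for $s\le k<T$. From now on, $N=T-s$ and $m_k=-\eta^{-1}\ln F_k(y_k)$.

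Keep the realized data fixed. Draw $\vartheta_s$ from $p_s$, and let $\vartheta_k$ evolve by~\eqref{eq:lms} with independent factors drawn from $\nu$. Unrolling the update of $p_k$ gives
\[
\prod_{k=s}^{T-1}F_k(y_k)=\mathbb E\exp\Big(-\eta\sum_{k=s}^{T-1}\|y_k-G_k\vartheta_k\|^2\Big).
\]
We bound the expectation from below by a single outcome: $\vartheta_s=0$, together with the factors from Proposition~\ref{prop:lms}b) for $c=3\eta^{-1}\ln r$. Let $N_1$ be the number of these factors that differ from $1$. We have $p_s(0)\ge r^{-3}$, because $p_0(0)=1$ and $\nu(0)=r^{-3}$. Also $\nu(1)=1-(\lceil d\rceil+1)r^{-3}\ge1-3r^{-2}\ge e^{-6/r^2}$. The outcome therefore has probability at least $r^{-3(1+N_1)}e^{-6N/r^2}$. Along it, with $\varepsilon_k=\|G_k(\vartheta_k-\theta_k)\|$,
\[
\|y_k-G_k\vartheta_k\|^2\le(\varepsilon_k+\omega)^2\le(1+1/r)\varepsilon_k^2+(1+r)\omega^2.
\]
Using~\eqref{eq:lmsb} and $(2+r+1/r)\omega^2\le r^{-2}$, we obtain
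\begin{align}
\sum_{k=s}^{T-1}m_k&\le\Big(1+\frac1r\Big)\Big(\sum_{k=s}^{T-1}\varepsilon_k^2+cN_1\Big)+c+(1+r)\omega^2N+\frac{6N}{\eta r^2}\nonumber\\
&\le\Big(1+\frac1r\Big)\big(r^2+(r+1+c)V_{s,T}\big)+c+c'N,\qquad c':=\frac{1+6/\eta}{r^2}.\label{eq:mixloss}
\end{align}
By~\eqref{eq:eta}, $c=O((\ln r)^2)$ and $c'=O(r^{-2}\ln r)$.

\emph{Step 3: from loss to growth.} For $s\le k<T$, we have $\|x_{k+1}\|=t_k\|x_k\|$ with $t_k=\|y_k-G_k\hat\theta_k\|\le d+\omega\le3r$. By Lemma~\ref{lem:mode} and the convexity of $\Theta$, the global maximizers of $F_k$ lie in $G_k\Theta$. So $G_k\hat\theta_k$ is one of them, and
\[
m_k\ge\min\{t_k^2,\ 6(1+\ln(3r))\}.
\]
For $\gamma\in(0,1]$, let $\beta_\gamma=e^{2\gamma}/(2e)$. The maximum of $\ln t-\beta_\gamma t^2$ over $t>0$ is $-\gamma$. Moreover, $6\beta_\gamma\ge1$ gives $6\beta_\gamma(1+\ln(3r))-\gamma\ge\ln(3r)$. Whichever term attains the minimum above, $t_k\le e^{\beta_\gamma m_k-\gamma}$. Hence
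\begin{equation}\label{eq:growth}
\|x_T\|\le\exp\Big(\beta_\gamma\sum_{k=s}^{T-1}m_k-\gamma N\Big)\|x_s\|\qquad\text{for all }\gamma\in(0,1].
\end{equation}

\emph{Step 4: the upper bound in a).} Take $\gamma=1/r$. For $d$ above an absolute constant, $\beta_\gamma c'\le1/(2r)$. Since $V_{s,T}\le V$, inequalities~\eqref{eq:mixloss} and~\eqref{eq:growth} give $\|x_T\|\le Ce^{-N/(2r)}\|x_s\|$ with
\[
\ln C=\frac{e^{2/r}}{2e}\Big[\Big(1+\frac1r\Big)\big(r^2+(r+1+c)V\big)+c\Big]=\Big(1+O\Big(\frac{(\ln r)^2}{r}\Big)\Big)\frac{r^2+rV}{2e}.
\]
By Lemma~\ref{lem:restart}, the $\ell^2$-gain is at most $C(1+dr^2)/(1-e^{-1/(2r)})$. Its logarithm is thus at most $\ln C+O(\ln r)$, which proves the upper bound for a large enough $c_0$.

\emph{Step 5: part b).} Take $\gamma=1/2$, so that $\beta_\gamma=1/2$. Insert $V_{s,T}\le V_0+\delta N$ into~\eqref{eq:mixloss}. This gives $\sum_km_k\le C_1+\psi N$, where $C_1$ depends only on $d$ and $V_0$, and
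\[
\psi=\Big(1+\frac1r\Big)(r+1+c)\delta+c'\le r\delta+O\Big(\frac{(\ln r)^2}{r}\Big).
\]
Here we used $r\delta\le1-\epsilon_d\le 1$. For a large enough $c_0$, we have $\psi<1$. Then~\eqref{eq:growth} and Lemma~\ref{lem:restart} give the rate $e^{-(1-\psi)/2}<1$.\qed

\end{document}
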